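# Graph Clustering under Local Node Differential Privacy: A Threshold at Degree $\tilde\Theta(\sqrt n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how dense a graph must be to be clustered under local node differential privacy. In this model there is no trusted server, and the messages of all users together must hide the entire neighborhood of any one vertex. Let the privacy budget be constant and let $\delta=n^{-10}$.

We give a power iteration with $O(\log n)$ rounds for every graph with minimum degree at least $C\sqrt n\log^2 n$, a constant eigengap, and a second eigenvector bounded away from zero on most of the volume. Users holding most of the volume learn their side of the spectral cut, and a noisy labeling can be published. Conversely, at degree $o(\sqrt n)$ no protocol, with any number of rounds, can even distinguish the symmetric two-community block model from an Erdős–Rényi graph.

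In that block model, for every fixed $r$, the degree needed for users to learn their communities in $r$ rounds is $n^{(r+1)/(2r+1)}$ up to logarithmic factors. Publishing informative labels requires linear degree if there is only one round or if $\delta=0$.

## 1 Introduction

Differential privacy [4] limits what an analysis reveals about any individual. Its local version [5] removes the trusted curator: users randomize their data before sending it. In a social network the data of a user is an adjacency list, and one must decide whether to protect single relationships or whole people.

Most work protects single relationships, through edge local differential privacy [6]. Spectral clustering after randomized response is analyzed in [7, 8]. Suppakitpaisarn and Mukherjee [1] replaced randomized response by an interactive power iteration. It uses $O(\log n)$ rounds and a constant budget, and is designed for general well-clustered graphs of minimum degree $2\sqrt n\log^4n$. They set node-level privacy aside as too demanding for most uses, and suggested that interaction would be an important tool. Interaction has since been proved to help in edge-private subgraph counting [14].

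Protecting a person is harder, because every relationship is also known to its other endpoint. The older notion of node LDP, used for clustering in [9], constrains only a user's own report. Raskhodnikova, Smith, Wagaman and Zavyalov [2] introduced *local node differential privacy* (LNDP), which constrains all reports jointly. They studied degree statistics and, later, subgraph counts [3]. The interactive lower bounds in [2] weaken as the number of rounds grows.

With a trusted curator, node-private estimation of block structure is possible at polylogarithmic degree [10], and community recovery is studied in [11, 12, 13]. To our knowledge, neither an accurate clustering algorithm nor a clustering lower bound was known under LNDP.

### 1.1 Our contributions

We show that the regime of [1], degree about $\sqrt n$ and about $\log n$ rounds, is where clustering becomes possible under node privacy. In this summary, $\epsilon$ is constant and $\delta=n^{-10}$.

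- **An algorithm for general graphs (Theorem 1).** Minimum degree $C\sqrt n\log^2n$ suffices, given a constant eigengap and a lower bound on the eigenvector entries over most of the volume. No upper bound on the entries is assumed.
- **A lower bound for any number of rounds (Theorem 2).** At degree $d$, the transcripts on a symmetric block model and on $G(n,d/n)$ are at squared Hellinger distance $O(d^2/n)$. This is our main result.
- **The value of each round (Theorem 3).** In the two-community block model, the threshold for users to learn their labels in a fixed number $r$ of rounds is $\tilde\Theta(n^{(r+1)/(2r+1)})$. At degree $\sqrt n\,\mathrm{polylog}\,n$, they need $\Omega(\log n/\log\log n)$ rounds.
- **Interaction and $\delta>0$ are both needed for publication (Theorem 4).** If either is missing, labels published in the block model are uninformative at every degree $o(n)$.

Several ingredients come from earlier work. The lazy walk and the removal of the constant eigenvector follow [1], and Gaussian noise in power iteration follows [15]. Our two-trajectory argument adapts the analysis of saddle points in [16]. Testing a protocol against an added star is also the starting point of the lower bounds in [2]. We use protocol smoothing [17] and a Hellinger chain rule related to [18]. The round-by-round induction is in the spirit of query lower bounds for PCA [19].

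The main new step is Lemma C.5. It controls the dependence that arises because two users see each edge, however long they interact.

## 2 Preliminaries

### 2.1 Notation

Graphs are simple, with vertex set $[n]$ and adjacency matrix $A$. User $i$ holds the row $a_i$ and has degree $d_i$. Put $\mathrm{Vol}=\sum_i d_i$ and $\pi_i=d_i/\mathrm{Vol}$. Logarithms are natural.

For a probability law $\nu$ and a function $u$, we write $\nu u$ for the expectation of $u$. The squared Hellinger distance is $H^2(\nu,\nu')=1-\sum\sqrt{\nu\nu'}$.

### 2.2 Local node differential privacy

A protocol is a finite sequence of public messages over finite alphabets. Earlier messages determine who speaks next. Each message may depend on earlier messages and on the sender's row and private coins. Public coins, including those of the server, belong to the transcript $Y$. In an *$r$-round* protocol, the public coins come first, and then all users speak simultaneously $r$ times.

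**Definition (LNDP [2]).** Two graphs are *node neighbors* if they differ only in pairs containing one vertex. A protocol is $(\epsilon,\delta)$-LNDP if $P_A(E)\le e^\epsilon P_{A'}(E)+\delta$ for all node neighbors $A,A'$ and all sets $E$ of transcripts. Here $P_A$ is the law of $Y$ on input $A$.

We count public coins as messages that ignore the sender's row. Since private coins are independent, every prefix $y$ of a transcript satisfies
$$P_A(y)=\prod_j f_j(y;a_j),\tag{1}$$
where $f_j(y;a)$ is the probability that the coins of user $j$ produce its messages in $y$ from row $a$.

There are two kinds of output. *Published labels* are computed from $Y$, so node privacy forces each of them to be noisy. *Users' labels* are computed by each user from $Y$ and its own row, and are not sent. This is the billboard model of [22]. Published labels are a special case of users' labels.

### 2.3 Spectral clustering and block models

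The random walk matrix $B=(a_{ij}/d_i)$ is self-adjoint on $L^2(\pi)$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Let $v$ be an eigenvector for $\lambda_2$, orthogonal to constants, with $\|v\|_\pi=1$. Spectral clustering labels $i$ by the sign of $v_i$. The *error* of a labeling is the $\pi$-measure of its disagreement with these signs, minimized over a global flip.

For random graphs, put $p=d/n$ with $1\le d\le n/2$. A *regular kernel* is a symmetric function $W$ with values in $[0,2]$ on a probability space, such that $\int W(x,\cdot)=1$ for all $x$. Draw independent types $\sigma_1,\dots,\sigma_n$. Under $P_\sigma$, each pair $ij$ is an edge independently with probability $pW(\sigma_i,\sigma_j)$. Let $Q$ denote $G(n,p)$.

The *stochastic block model* (SBM) has uniform $\sigma_i\in\{\pm1\}$ and $W=1+\beta\sigma_i\sigma_j$, with fixed $\beta\in(0,1]$. Labels $\ell_i\in\{\pm1\}$ are *uninformative* if $\mathbb E|\sum_i\sigma_i\ell_i|=o(n)$.

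### 2.4 Assumptions

The accuracy of our algorithm needs three assumptions, with known $d$ and known constants $\gamma,\alpha\in(0,1)$.

1. The minimum degree is at least $d$.
2. $\lambda_2-\max(\lambda_3,0)\ge\gamma$.
3. $\pi\{i:|v_i|\ge\alpha\}\ge1/2$.

For large $n$, the second follows from the constant-gap assumption of [1], because $\operatorname{tr}B=0$ gives $\lambda_3\ge-2/(n-2)$. The third is a volume-weighted form of their assumption on eigenvector entries.

Consider an SBM with degree parameter $d\ge\log^2n$. With probability $1-o(1)$, all its degrees are $(1+o(1))d$, and $\lambda_2=\beta+o(1)$, $\lambda_3=o(1)$ and $\|v\mp\sigma\|_\pi=o(1)$. This follows from standard matrix concentration [23]. Our lower bounds therefore apply to graphs satisfying these assumptions.

## 3 Our algorithm

Each $g$ below is a fresh private standard Gaussian, and $\mathrm{clip}$ is projection onto $[-1,1]$. The parameters are
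$$T=\lceil100\gamma^{-1}\log n\rceil,\qquad s=C_1\sqrt{\log n\,\log(1/\delta)}/\epsilon,\qquad U=5s\sqrt{\log n}.$$
The constants $C_1,R,s_0$ are chosen in Appendix B.

> **Algorithm 1: Node-private power iteration clustering**
>
> 1. **[User $i$]** Send $d_i/n+sg$. **[Server]** Let $\hat V$ be $n$ times the sum of these messages.
> 2. In parallel for each $\omega\in\{\frac12+\frac{k\gamma}8:1\le k\le\lceil4/\gamma\rceil\}$, set $x^{(0)}=0$ and repeat Lines 3–5 for $t=0,\dots,T$.
> 3. **[User $i$]** Send $\tilde x_i=x_i^{(t)}+sg$, $\ \frac{d_i}nx_i^{(t)}+sg$, and $\frac{d_i}n(x_i^{(t)})^2+sg$.
> 4. **[Server]** Let $c_t$ and $e_t$ be $n/\hat V$ times the sums of the second and third messages. Truncate each $\tilde x_i$ to $[-U,U]$. Broadcast $\tilde x$ and $c_t$.
> 5. **[User $i$]** Privately set
> $$x_i^{(t+1)}=\mathrm{clip}\left(\frac1{2\omega}\Big(x_i^{(t)}+\frac{\sum_ja_{ij}\tilde x_j}{\max(d_i,d)}-2c_t\Big)\right).$$
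> 6. **[Server]** Announce the largest $\omega$ for which some $e_t\ge2R^2$, and the first such $t$. If there is none, announce any pair. **[User $i$]** Let $x_i$ be the corresponding state. The user's label is $\mathrm{sign}(x_i)$.
> 7. **[User $i$, optional]** Publish $\mathrm{sign}(x_i+s_0g)$, flipped with probability $1/(1+e^{\epsilon'})$.

Real messages are understood to be rounded to a sufficiently fine finite grid. Rounding does not affect the privacy proof and has an arbitrarily small effect on the accuracy, so we analyze exact values.

**Key idea 1: Clipping before the noise.** Rewiring a vertex changes its own clipped state by at most $2$, and every other state by $O(U/d)$. The Euclidean sensitivity is thus $O(1+U\sqrt n/d)$. Above degree $U\sqrt n$, the noise that hides a user's own state also hides that user's effect on everyone else.

**Key idea 2: Doing without delocalization.** Clipping makes the iteration nonlinear, and $v$ may have large entries. Appendix A shows that Assumptions 2 and 3 already prevent $v$ from having much mass on a small set. As a result, two nearby trajectories separate exponentially along $v$ despite the clipping.

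### 3.1 Properties of our algorithm

**Theorem 1.** *For all $\gamma,\alpha,\eta\in(0,1)$ there is a constant $C$ with the following property. Let $\epsilon\in(0,1]$, $\epsilon'>0$, $\delta\in(0,1/2)$, $n\ge C$, and*
$$d\ge C\epsilon^{-2}\sqrt n\,\log n\,\log(1/\delta).$$

- ***Privacy.*** *On all graphs, Lines 1–6 are $(\epsilon,\delta)$-LNDP, and Lines 1–7 are $(\epsilon+\epsilon',\delta)$-LNDP.*
- ***Precision.*** *Under Assumptions 1–3, with probability $1-O(1/n)$ the users' labels have error at most $\pi\{|v_i|<\alpha\}+\eta$. The published labels have expected error at most $\frac1{1+e^{\epsilon'}}+\pi\{|v_i|<\alpha\}+\eta$.*

**Computation and communication.** For fixed $\gamma$ there are $O(\log n)$ rounds. In each round, a user uploads $O(1)$ numbers and downloads $O(n)$ numbers. Every party performs $O(n)$ arithmetic operations per round.

## 4 Lower bounds and the number of rounds

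From now on, the Hellinger distance between two graphs, or two laws on graphs, means the distance between the transcript laws they induce.

**Theorem 2 (Any number of rounds).** *There is an absolute constant $C$ such that, for every regular kernel and every $(\epsilon,\delta)$-LNDP protocol with $\delta\le n^{-4}$,*
$$\mathbb E_\sigma H^2(P_\sigma,Q)\le e^{C(1+\epsilon)}\,\frac{d^2}n .$$
*For fixed $\epsilon$ and $d=o(\sqrt n)$, users' labels in the SBM are uninformative.*

Thus an observer of the transcript cannot detect the communities even when told $\sigma$. This includes $\beta=1$, where no edge joins the two communities.

The proof has two parts. Node privacy limits the information about the rows to $O(d)$ in total. Then only an $O(d/n)$ fraction of that information bears on the types.

**Theorem 3 (Rounds).** *Consider the SBM with fixed $\epsilon>0$.*

*(a) Suppose $\delta\le n^{-10}$ and*
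$$\big((1+d^2/n)\log^3n\big)^r\le \frac n{d\log^2n}.$$
*Then the users' labels of every $r$-round $(\epsilon,\delta)$-LNDP protocol are uninformative.*

*(b) Fix $r\ge1$ and $c>0$, and let $d\ge n^{(r+1)/(2r+1)}\log^7n$. There is an $r$-round $(\epsilon,n^{-c})$-LNDP protocol, given $d$, with the following guarantee. With probability $1-o(1)$, all but $o(n)$ users learn $\sigma_i$, up to a common sign.*

For fixed $r$ and large $n$, the condition in (a) holds whenever $d\le n^{(r+1)/(2r+1)}/\log^2n$. The threshold exponents are therefore $2/3,\,3/5,\,4/7,\dots$. For $d\le\sqrt n\,\mathrm{polylog}\,n$, part (a) gives the bound of $\Omega(\log n/\log\log n)$ rounds.

**Theorem 4 (Published labels).** *Consider the SBM with fixed $\epsilon$. Suppose an $(\epsilon,\delta)$-LNDP protocol either has $\delta=0$, or has one round and $\delta\le n^{-4}$. Then $I(\sigma;Y)=O(d)$. Its published labels are uninformative whenever $d=o(n)$.*

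## 5 Conclusion and future work

Under our spectral assumptions, and for constant $\epsilon$ and $\delta=n^{-10}$, power iteration attains the optimal degree for LNDP clustering up to a factor $O(\log^2n)$. At that degree, its number of rounds is optimal up to a factor $O(\log\log n)$.

Both gaps remain open. Also, Theorem 3(b) covers only the block model, and we do not know whether general graphs admit the same exponents.

## Appendix A. Eigenvector components

In Appendices A and B, unmarked norms and inner products are those of $L^2(\pi)$.

**Lemma A.1.** *Under Assumptions 2 and 3, for every $\tau>0$ there is $R=R(\gamma,\alpha,\tau)\in(0,1/10)$ such that $\|v\mathbf 1_S\|\le\tau$ whenever $\pi(S)\le25R^2$.*

*Proof.* Let $K\ge2$. Let $h_i$ be $\log|v_i|/\log K-1$ truncated to $[0,1]$, and put $f_i=h_iv_i$. Then $f_i=0$ where $|v_i|\le K$, and $f_i=v_i$ where $|v_i|\ge K^2$. Using $Bv=\lambda_2v$ and the inequality $ab\log^2(a/b)\le(a-b)^2$ for $a,b>0$,
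$$\langle f,(\lambda_2-B)f\rangle=\tfrac12\sum_{i,j}\pi_iB_{ij}v_iv_j(h_i-h_j)^2\le\frac1{\log^2K}.$$
Write $f=c_0\mathbf 1+cv+f'$ orthogonally. We have $|c_0|\le1/K$, and the left side above is at least $\gamma\|f'\|^2-c_0^2$. Hence
$$\|f-cv\|^2\le\theta^2:=\gamma^{-1}\big(\log^{-2}K+2K^{-2}\big).$$
The function $f$ vanishes on $\{\alpha\le|v_i|\le K\}$, which has measure at least $1/4$. So $|c|\le2\theta/\alpha$, and
$$\|v\mathbf 1_S\|\le\|f\|+K^2\sqrt{\pi(S)}\le\theta(1+2/\alpha)+5RK^2.$$
Choose $K$ large and then $R$ small. ∎

## Appendix B. Privacy and precision of Algorithm 1

Set $\tau=10^{-4}\gamma\alpha\sqrt\eta$, take $R$ from Lemma A.1, and set $s_0=\alpha R\sqrt\eta/8$.

### B.1 Privacy

We use the following result of [20]. Suppose vectors are released adaptively, the $k$-th with Euclidean sensitivity $\Delta_k$ given the past and with independent $N(0,s_k^2)$ noise in each coordinate. Then the sequence is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-private, where $\varrho=\sum_k\Delta_k^2/(2s_k^2)$.

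Fix the past messages and rewire vertex $k$. For $i\ne k$, the neighbor average in Line 5 changes by at most $2U/d$. Since $2\omega\ge1+\gamma/4$, induction shows that $x_i^{(t)}$ changes by at most $8U/(\gamma d)$. Each vector sent in Lines 1 and 3 therefore has sensitivity at most
$$2+\sqrt n\Big(\frac1n+\frac{16U}{\gamma d}\Big)\le4$$
for large $C$. There are $O(T/\gamma)$ such vectors. For large $C_1$, they contribute at most $\epsilon^2/(100\log(1/\delta))$ to $\varrho$.

In Line 7, the vector $(x_i+s_0g)_{i\ne k}$ has sensitivity at most $8U\sqrt n/(\gamma d)$. For large $C$, it contributes at most the same amount. So everything except the last bit of user $k$ is $(\epsilon,\delta)$-private. That bit has likelihood ratio at most $e^{\epsilon'}$, and basic composition finishes the proof.

### B.2 Size of the noise

Let $\zeta=s\sqrt{n\log n}/d$. Increasing $C$ makes $\zeta$ smaller than any given constant. Put $\kappa=\mathrm{Vol}/\hat V$. Without the truncation in Line 4, the iteration is
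$$x^{(t)}=\mathrm{clip}(z^{(t)}),\qquad z^{(t+1)}=Mx^{(t)}+\xi^{(t)},\qquad Mx=\frac1\omega\Big(\frac{x+Bx}2-\kappa\langle x,\mathbf 1\rangle\mathbf 1\Big).$$
Here $z^{(0)}=0$, and $\xi^{(t)}$ depends on the Gaussians but not on the states.

Since $\mathrm{Vol}\ge nd$, Gaussian tail bounds show that the following hold in all runs with probability $1-O(1/n)$:

- No value is truncated in Line 4.
- The quantities $|\kappa-1|$, $\|\xi^{(t)}\|_\infty$ and $\big|e_t-\|x^{(t)}\|^2\big|$ are all $O(\zeta)$, and hence at most $\min(R^2,R\tau)$.

By Assumption 2, some grid value $\omega^*$ satisfies
$$\tfrac{1+\max(\lambda_3,0)}2+\tfrac\gamma8\le\omega^*\le\tfrac{1+\lambda_2}2-\tfrac\gamma8 .$$
When $|\kappa-1|\le1/2$, the operator $M$ is self-adjoint, has norm at most $2$, and has $v$ as an eigenvector. For $\omega\ge\omega^*$, its norm on $v^\perp$ is at most $1-\gamma/8$. For $\omega=\omega^*$, its eigenvalue on $v$ is at least $1+\gamma/8$.

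### B.3 The run $\omega^*$ passes the test in Line 6

Consider the iteration without truncation. Fix all the noise, with $|\kappa-1|\le1/2$, except one standard Gaussian coordinate: the Euclidean component along $v$ of the vector $g$ in the first message $\tilde x$.

Suppose two values of this coordinate, at distance $\Delta$, both give $\|x^{(t)}\|\le2R$ for all $t\le T$. Write the difference of the two vectors $z^{(t)}$ as $a_tv+u_t$, with $u_t\perp v$. Since $\|v\|_2\le n$, we can order the two values so that $a_1\ge\gamma\Delta/(2n)$, and we have $u_1=0$.

Each step multiplies the difference by $MD_t$. Here $D_t$ is diagonal with entries in $[0,1]$, equal to $1$ wherever neither trajectory is clipped. The clipped coordinates have measure at most $8R^2$, so $\|(I-D_t)v\|\le\tau$. If $\|u_t\|\le a_t$, then
$$a_{t+1}\ge(1+\tfrac\gamma8)(1-2\tau)a_t\ge(1+\tfrac\gamma{16})a_t,\qquad\|u_{t+1}\|\le(1-\tfrac\gamma8)(1+\tau)a_t\le a_{t+1}.$$
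On the other hand, $a_T\le2\|M\|\le4$. The choice of $T$ now forces $\Delta\le1/n$.

The values that keep $\|x^{(t)}\|\le2R$ throughout thus have Gaussian measure at most $1/n$. So, with probability $1-O(1/n)$, the run $\omega^*$ has some $e_t\ge2R^2$, and the server selects $\omega\ge\omega^*$.

### B.4 The selected state is accurate

Let $t^*$ be the selected time. We have $\|x^{(t)}\|\le2R$ for $t<t^*$. Hence $\|z^{(t)}\|\le5R$ for $t\le t^*$. Also $\|x^{(t^*)}\|\ge R$.

Now write $z^{(t)}=a_tv+u_t$ with $u_t\perp v$. The set $\{|a_tv_i|>1\}$ has measure at most $25R^2$, and clipping is a contraction. Therefore
$$\|x^{(t)}-a_tv\|\le\|u_t\|+5R\tau,\qquad\|u_{t+1}\|\le(1-\tfrac\gamma8)\|u_t\|+6R\tau .$$
It follows that $\|x^{(t^*)}-a_{t^*}v\|\le60R\tau/\gamma$ and $|a_{t^*}|\ge R/2$.

By Markov's inequality, $|x_i-a_{t^*}v_i|<\alpha R/4$ outside a set of measure $\eta/4$. Every remaining user with $|v_i|\ge\alpha$ has the sign of $a_{t^*}v_i$, with margin $\alpha R/4$. The Gaussian in Line 7 exceeds this margin with probability at most $\eta/4$. Adding the flip probability and the $O(1/n)$ failure probability completes the proof of Theorem 1. ∎

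## Appendix C. What a node-private transcript reveals

We write $X\lesssim X'$ for $X\le e^{C(1+\epsilon)}X'$ with an absolute constant $C$, and put $\Lambda=2e^\epsilon$. A graph law is *sparse* if its edges are independent, each with probability at most $2p$. For a graph law $\mu$, let $\mu(y)$ be the probability of the prefix $y$.

**Smoothing.** Encode every message in binary. Send each bit many times through a channel that flips it with probability $1/3$, and continue the protocol with the majority values. Up to an arbitrarily small total variation error, the new transcript is a post-processing of the old one and also determines it. The round structure is preserved.

We may therefore assume that all messages are bits, at the cost of replacing the bounds $n^{-4}$ and $n^{-10}$ on $\delta$ by twice their values. After a prefix $y$, the speaker $j$ sends $1$ with probability $b_y(a_j)\in[1/3,2/3]$. Let $\nu^\mu_y$ be the posterior law of the speaker's row under $\mu$. The next bit is then $1$ with probability $b^\mu(y)=\nu_y^\mu b_y$.

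**Lemma C.1.** *Suppose $\mu$ and $\mu'$ can be coupled as node neighbors. Then their transcripts satisfy the privacy inequality, and*
$$\mu\{\text{some prefix }y\text{ has }\mu(y)>\Lambda\mu'(y)\}\le2\delta.$$

*Proof.* The first claim follows by averaging over the coupling. Call the displayed event $E$. Decomposing $E$ by the first such prefix gives $\mu'(E)\le\mu(E)/\Lambda$. Hence $\mu(E)\le\mu(E)/2+\delta$. ∎

**Lemma C.2 (Chain rule).** *Put $m(y)=\min(\mu(y),\mu'(y))$ and $\Delta^{\mu,\mu'}(y)=(b^\mu(y)-b^{\mu'}(y))^2$, with $\Delta=0$ on complete transcripts. Let $\mathcal G$ be a set of prefixes closed under taking prefixes, and let $\partial\mathcal G$ consist of the minimal prefixes outside it. For absolute constants $c,C>0$,*
$$c\sum_ym(y)\Delta^{\mu,\mu'}(y)\le H^2(\mu,\mu')\le C\sum_{y\in\mathcal G}m(y)\Delta^{\mu,\mu'}(y)+C\sum_{y\in\partial\mathcal G}m(y).$$

*Proof.* Telescoping gives $H^2=\sum_y\sqrt{\mu(y)\mu'(y)}\,h(y)$, where $h(y)$ is the squared Hellinger distance between the two laws of the next bit. By smoothing, $h(y)$ is within constant factors of $\Delta^{\mu,\mu'}(y)$. This proves the lower bound.

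For the upper bound, stop at the first $y$ that leaves $\mathcal G$ or has $\mu(y)/\mu'(y)\notin[1/2,2]$. By the same identity, the squared distance $H_0^2$ between the stopped transcripts is at most a constant times the sum over $\mathcal G$. Moreover, $H^2-H_0^2$ is at most the sum of $\sqrt{\mu(y)\mu'(y)}$ over these stopping points.

Where the ratio is outside $[1/2,2]$, the summand is at most $9(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$. These terms total at most $18H_0^2$. Every other stopping point lies in $\partial\mathcal G$, and its summand is at most $\sqrt2\,m(y)$. ∎

**Lemma C.3 (Total influence).** *Let $A\oplus e$ denote $A$ with the pair $e$ flipped. For every graph $A$,*
$$\sum_eH^2(A,A\oplus e)\lesssim n.$$

*Proof.* Let $A^k$ be $A$ with all pairs containing $k$ flipped. Let $\mathcal G$ contain the prefixes along which $P_A\le\Lambda P_{A^k}$ has held throughout, for every $k$. Lemma C.1 gives $P_A(\partial\mathcal G)\le2n\delta$. The lower bound in Lemma C.2 gives, for every $k$,
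$$\sum_{y\in\mathcal G}P_A(y)\Delta^{A,A^k}(y)\lesssim1 .$$
A speaker $j\neq k$ has the same row in $A\oplus jk$ as in $A^k$. Pairs not containing $j$ do not affect its row. Hence $\sum_e\Delta^{A,A\oplus e}(y)\le\sum_k\Delta^{A,A^k}(y)$. Summing the upper bound in Lemma C.2 over $e$ gives a total $\lesssim n+n^3\delta\lesssim n$. ∎

For a fixed vertex $j$, write a graph as $(\Gamma,a)$, where $a$ is row $j$ and $\Gamma$ is the graph on the other vertices. Define
$$J_j(\mu)=\sum_{k\ne j}I_\mu(a_{jk};Y\mid\text{all other pairs}).$$

**Lemma C.4 (Information).** *For every sparse $\mu$,*
$$J_j(\mu)\lesssim p\sum_{k\neq j}\mathbb E_{A\sim\mu}H^2(A,A\oplus jk)+n\delta,\qquad\sum_jJ_j(\mu)\lesssim d.\tag2$$
*Each of $I(a_j;Y)$, $I(a_j;Y\mid\Gamma)$ and $\sum_{y:\,j\text{ speaks}}\mu(y)\operatorname{Var}_{\nu_y^\mu}b_y$ is at most $J_j(\mu)$. Also $I(a_i,a_j;Y)\le J_i(\mu)+J_j(\mu)$.*

*Proof.* Fix all pairs but one, which is an edge with probability $\theta\le2p$. Let $P_0,P_1$ be the two transcript laws. Bounding relative entropy by $\chi^2$, the information about this pair is at most
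$$\sum_y\frac{\theta(1-\theta)(P_1(y)-P_0(y))^2}{\theta P_1(y)+(1-\theta)P_0(y)},$$
where the sum is over complete transcripts.

If $P_1(y)/P_0(y)\in[1/\Lambda,\Lambda]$, the summand is $\lesssim p(\sqrt{P_1(y)}-\sqrt{P_0(y)})^2$. Otherwise it is at most $\max(P_0(y),P_1(y))$, and these terms total at most $4\delta$ by Lemma C.1. This proves the first bound in (2). The second follows from Lemma C.3.

The bounds on mutual information follow from the chain rule and the independence of the edges. For the variance bound, expand $I(a_j;Y)$ over the bits of $Y$ and apply Pinsker's inequality to the bits sent by $j$. ∎

We next show that the posterior of a row hardly depends on the rest of the graph. Fix $j$ and a product law $\rho$ on its row, with edge probabilities at most $2p$. Put
$$w_{y,\Gamma}(a)=\frac{P_{(\Gamma,a)}(y)}{P_{(\Gamma,0)}(y)},\qquad\nu_{y,\Gamma}(a)\propto\rho(a)\,w_{y,\Gamma}(a).$$
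Thus $\nu_{y,\Gamma}$ is the posterior of the row given $y$ and $\Gamma$.

Call a row $a$ *wild* for $(y,\Gamma)$ if $w_{y,\Gamma}(a)\notin[1/\Lambda,\Lambda]$. Call $(y,\Gamma)$ *$\xi$-fine* if its wild rows have probability at most $\xi$ under each of $\rho$, $\nu_{y,\Gamma}$, and the uniform law on $\{0,1\}^{n-1}$.

**Lemma C.5 (Posterior of a row).**

*(a) For all $\Gamma,a,a'$, the probability under $P_{(\Gamma,a')}$ that $a$ is wild at some prefix is $\lesssim\delta$. Under a sparse law with row law $\rho$, the probability that $(y,\Gamma)$ fails to be $\xi$-fine at some prefix is $\lesssim\delta/\xi$.*

*(b) Let $\xi\le p\le1/100$, and let $(y,\Gamma)$ be $\xi$-fine. Suppose $f_j(y';\cdot)=f_j(y;\cdot)$, and the wild rows of $(y',\Gamma')$ have probability at most $\xi$ under both $\rho$ and the uniform law. Let $F$ be $w_{y',\Gamma'}$ truncated to $[1/\Lambda,\Lambda]$, and let $\nu'(a)\propto F(a)\rho(a)$. Then $H^2(\nu_{y,\Gamma},\nu')\lesssim p$.*

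*Proof.* (a) Apply Lemma C.1 to $(\Gamma,a)$ and $(\Gamma,0)$ in both orders, and transfer the two events to $(\Gamma,a')$ by privacy. For fineness, Markov's inequality handles $\rho$ and the uniform law. For $\nu_{y,\Gamma}$, apply the martingale maximal inequality to the conditional probability, given $(y,\Gamma)$, that the true row is ever wild.

(b) Write $w=w_{y,\Gamma}$. By (1), the factor of user $j$ cancels in $w/w_{y',\Gamma'}$. Every other factor depends on only one bit of $a$. So there is a vector $\theta$ with
$$w(a)/w_{y',\Gamma'}(a)=e^{\theta\cdot a}.$$
Let $S$ be the set of rows that are wild for neither pair. On $S$ we have $|\theta\cdot a|\le2\log\Lambda$.

A uniform row and its complement both lie in $S$ with probability at least $1-4\xi$. Hence a sum $\sum_k\pm\theta_k$ with uniform signs is at most $4\log\Lambda$ in absolute value with that probability. By the Paley–Zygmund inequality, it is at least $\|\theta\|_2/2$ in absolute value with probability at least $3/16$. Therefore
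$$\|\theta\|_2\le8\log\Lambda,\qquad\operatorname{Var}_\rho(\theta\cdot a)\le2p\|\theta\|_2^2\lesssim p.$$

Let $c$ be the $\rho$-mean of $\theta\cdot a$, truncated to $[-2\log\Lambda,2\log\Lambda]$. On $S$ we have $|\sqrt w-e^{c/2}\sqrt F|\lesssim|\theta\cdot a-c|$, and truncating $c$ does not increase the right side. Our hypotheses give $\rho w\in[1/(2\Lambda),2\Lambda]$, $\rho(S^c)\le2\xi$ and $\rho(w\mathbf 1_{S^c})\lesssim\xi$. Thus
$$\|\sqrt w-e^{c/2}\sqrt F\|^2_{L^2(\rho)}\lesssim p.$$
Normalizing the two vectors multiplies their distance by at most $2/\sqrt{\rho w}\lesssim1$. ∎

Finally, if $H^2(\nu,\nu')\le1/4$, then every function $u$ with values in a Euclidean space satisfies
$$\|\nu u-\nu'u\|^2\le8H^2(\nu,\nu')\,(\operatorname{Var}_\nu u+\operatorname{Var}_{\nu'}u).\tag3$$
To see this, center $u$ at the midpoint of the two means and factor $\nu-\nu'=(\sqrt\nu-\sqrt{\nu'})(\sqrt\nu+\sqrt{\nu'})$. If $D$ is the left side of (3), Cauchy–Schwarz gives $D\le4H^2(\operatorname{Var}_\nu u+\operatorname{Var}_{\nu'}u+D/2)$.

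## Appendix D. What a user can infer from a row

Fix $j$. Let $\rho_0$ and $\rho_\sigma$ be the laws of row $j$ under $Q$ and $P_\sigma$. Expanding a function $\phi$ of the row in the orthonormal product basis of $L^2(\rho_0)$ gives
$$\rho_\sigma\phi-\rho_0\phi=\sum_{S\ne\varnothing}\hat\phi(S)\Big(\frac p{1-p}\Big)^{|S|/2}\prod_{k\in S}\big(W(\sigma_j,\sigma_k)-1\big).\tag4$$
Given $\sigma_j$, the factors $W(\sigma_j,\sigma_k)-1$ are independent, centered, and bounded by $1$. So, for every regular kernel,
$$\mathbb E_\sigma\rho_\sigma=\rho_0,\qquad\mathbb E_\sigma(\rho_\sigma\phi-\rho_0\phi)^2\le2p\operatorname{Var}_{\rho_0}\phi.\tag5$$

In the SBM, call a law on $\sigma$ *$q$-flat* if its density with respect to the uniform law is at most $e^q$.

**Lemma D.1.** *Let $\sigma$ be $q$-flat with $1\le q\le1/(4p)$, and put $X=\rho_\sigma\phi-\rho_0\phi$. Then $\mathbb EX^2\le11pq\operatorname{Var}_{\rho_0}\phi$. Moreover, $X^2\le30pq\operatorname{Var}_{\rho_0}\phi$ except with probability $e^{-q}$.*

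*Proof.* The Bonami inequality [21] states that $\|f\|_k^2\le\sum_S(k-1)^{|S|}\hat f(S)^2$ on the uniform cube, for $k\ge2$. Applied to (4), it gives $\|X\|_{2q}^2\le4pq\operatorname{Var}_{\rho_0}\phi$ under the uniform law. Under a $q$-flat law, the $2q$-th absolute moment is larger by a factor of at most $e^q$. Now apply Jensen's and Markov's inequalities. ∎

We will obtain flat posteriors by *trimming*. Suppose the posterior density of the true $\sigma$ exceeds $e^q/2$ with probability at most $\eta$. Remove this event, together with all transcripts on which it has conditional probability above $1/2$. The remaining event has probability at least $1-3\eta$. Given that event and the transcript, $\sigma$ is $q$-flat.

**Lemma D.2.** *Fix $\epsilon$. Let $\mathcal E$ be an event of probability $1-o(1)$ determined by $(\sigma,Y)$. Suppose $\sigma$ is $q$-flat given $Y$ and $\mathcal E$, where $q\ge1$ and $pq=o(1)$. Then users' labels are uninformative.*

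*Proof.* Given $(A,Y)$, the labels $\ell_i$ are independent, with means of the form $\phi_i(Y,a_i)$. Let $m_i$ be the mean of $\phi_i(Y,\cdot)$ under the law $\rho_\sigma$ of row $i$.

Given $\sigma$, compare the law of $(a_i,a_j,Y)$ with the product of its three marginals. By Lemma C.4 and Pinsker's inequality, their total variation distance is $O(\sqrt{J_i+J_j}+p)$, where the term $p$ accounts for the shared pair $ij$. Under the product law, $(\phi_i-m_i)(\phi_j-m_j)$ has mean zero. By (2), the average of $J_i$ over $i$ is $O(p)$. Hence $\mathbb E(\sum_i\sigma_i(\ell_i-m_i))^2=o(n^2)$.

On $\mathcal E$, Lemma D.1 lets us replace $m_i$ by $\rho_0\phi_i(Y,\cdot)$ with mean squared error $O(pq)$. These numbers depend only on $Y$. Hoeffding's inequality and flatness give
$$\mathbb E\Big[\Big|\sum_i\sigma_i\,\rho_0\phi_i(Y,\cdot)\Big|\ \Big|\ \mathcal E\Big]=O(\sqrt{nq})=o(n).\qquad∎$$

## Appendix E. Proof of Theorem 2

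We may assume $p\le e^{-C'(1+\epsilon)}$ for a large absolute constant $C'$. Otherwise the bound is trivial, since $d^2/n\ge p$.

Fix $\sigma$ and write $P=P_\sigma$. Let $Q_j$ draw the pairs containing $j$ as in $P$, and all other pairs as in $Q$. Then $Q_j$ and $Q$ can be coupled as node neighbors. Also, $\mathbb E_\sigma Q_j=Q$ by (5).

**Step 1: One planted row.** We claim that
$$\mathbb E_\sigma H^2(Q_j,Q)\lesssim pJ_j(Q)+\delta.\tag6$$
Let $Q(\cdot\mid a)$ be the law of the complete transcript under $Q$, given that row $j$ is $a$. Put $\phi_y(a)=\min\{Q(y\mid a)/Q(y),e^\epsilon\}$. By privacy, this truncation removes mass at most $\delta$ for each $a$. Since $H^2(Q_j,Q)\le\sum_y(Q_j(y)-Q(y))^2/(Q_j(y)+Q(y))$,
$$H^2(Q_j,Q)\lesssim\sum_yQ(y)(\rho_\sigma\phi_y-\rho_0\phi_y)^2+\delta .$$
By (5) and the boundedness of $\phi_y$, the mean of this sum is at most
$$2p\sum_yQ(y)\,\rho_0\big[(\phi_y-1)^2\big]\lesssim p\,\mathbb E_{a\sim\rho_0}H^2(Q(\cdot\mid a),Q)\le p\,I_Q(a_j;Y).$$
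Lemma C.4 now gives (6).

**Step 2: The rest of the graph.** Under both $P$ and $Q_j$, row $j$ has law $\rho=\rho_\sigma$. Call $y$ *typical for $(\mu,j)$* if, under $\mu$ and given $y$, the pair $(y,\Gamma)$ is $p$-fine with probability at least $1-p$. By Lemma C.5(a) and the maximal inequality, the $\mu$-probability of ever reaching an atypical prefix is $\lesssim\delta/p^2$.

Let $\mathcal G$ contain the prefixes along which the following have held throughout, for every $j$:

- $y$ is typical for $(P,j)$;
- $y$ is typical for $(Q_j,j)$;
- $Q(y)\le\Lambda Q_j(y)$.

We bound failures of the first condition under $P$, and failures of the other two under $Q$, using Lemma C.1. With $m=\min(P,Q)$, this gives
$$\sum_{y\in\partial\mathcal G}m(y)\lesssim n\delta/p^2\lesssim1/n.$$

Let $y\in\mathcal G$ have speaker $j$. Both $\nu_y^P$ and $\nu_y^{Q_j}$ are mixtures of the laws $\nu_{y,\Gamma}$, with weight at least $1-p$ on fine pairs. By Lemma C.5(b) and the triangle inequality, any two fine components are at squared distance $\lesssim p$. Convexity gives $H^2(\nu_y^P,\nu_y^{Q_j})\lesssim p$. By (3),
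$$\Delta^{P,Q}(y)\le2\Delta^{P,Q_j}(y)+2\Delta^{Q_j,Q}(y)\lesssim p\operatorname{Var}_{\nu_y^P}b_y+p\operatorname{Var}_{\nu_y^{Q_j}}b_y+\Delta^{Q_j,Q}(y).$$

**Step 3: Summation.** On $\mathcal G$ we have $m\le P$ and $m\le\Lambda\min(Q_j,Q)$. Both directions of Lemma C.2, together with Lemma C.4, yield
$$H^2(P,Q)\lesssim p\sum_jJ_j(P)+p\sum_jJ_j(Q_j)+\sum_jH^2(Q_j,Q)+\frac1n .$$
Now average over $\sigma$.

- The first term is $\lesssim pd$ by (2).
- For the second term, the first bound in (2) is linear in the graph law, and $\mathbb E_\sigma Q_j=Q$. Lemma C.3 therefore bounds its mean by $\lesssim pd$.
- The third term has mean $\lesssim pd$ by (6) and (2).

Since $pd=d^2/n\ge1/n$, the inequality is proved.

If $\epsilon$ is fixed and $d=o(\sqrt n)$, then $(\sigma,Y)$ is within total variation $o(1)$ of a product law. The posterior density of $\sigma$ thus exceeds $2$ with probability $o(1)$. Trim, and apply Lemma D.2 with $q=2$. ∎

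## Appendix F. Proof of Theorem 3

### F.1 Lower bound

Here $\epsilon$ is fixed, and constants may depend on it.

**Lemma F.1.** *Let $y$ be the transcript before some round, and let $z=(z_1,\dots,z_n)$ be the messages of that round. Let $\mathcal E$ be an event of probability at least $1/2$ determined by $(\sigma,y)$. Suppose $\sigma$ is $q$-flat given $y$ and $\mathcal E$, where $3\log n\le q\le c_0/p$ for a small constant $c_0$. Then*
$$I(\sigma;z\mid y,\mathcal E)\lesssim qd^2/n+1.$$

*Proof.* Put $\xi=n^{-3}$. For each $j$, let $X_j=(\sigma,\Gamma,z_{-j})$. The chain rule gives
$$I(\sigma;z\mid y,\mathcal E)\le\sum_jI(X_j;z_j\mid y,\mathcal E).$$
By (2), it suffices to prove
$$I(X_j;z_j\mid y,\mathcal E)\lesssim pq\,\mathbb E_\sigma J_j(P_\sigma)+\xi.\tag7$$

Fix $j$ and put $y^+=(y,z_{-j})$. Both $y^+$ and $(y,z_j)$ are prefixes for a suitable ordering of the round, so Lemma C.5 applies to them. Given $(y,X_j)$, row $j$ has law $\nu=\nu_{y^+,\Gamma}$, formed with $\rho=\rho_\sigma$. Conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative quantity.

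*A bounded channel.* Let $k_a$ be the law of $z_j$ given $y$ and row $a$. Then
$$k_a(z_j)/k_0(z_j)=w_{(y,z_j),\Gamma}(a)/w_{y,\Gamma}(a).$$
Truncate this ratio to $[\Lambda^{-2},\Lambda^2]$ and renormalize. The result is a density $u_a$ with respect to $k_0$, with values in $[\Lambda^{-4},\Lambda^4]$. We regard $u_a$ as a vector in $L^2(k_0)$.

The expected total variation change is $O(\delta)$. For the upper truncation, apply Lemma C.5(a) under $P_{(\Gamma,a)}$. For the lower truncation, apply it under $P_{(\Gamma,0)}$, using $P_{(\Gamma,a)}(y)\le\Lambda P_{(\Gamma,0)}(y)$ when $a$ is not wild at $y$.

Couple the old and new messages using only $(y,a)$. They then disagree with probability $O(\delta)$, and the row has entropy at most $n$. So each mutual information below changes by $O(n\delta+\delta\log(1/\delta))=O(\xi)$. We work with the new channel.

For densities bounded above and below, relative entropy is comparable to squared distance in $L^2(k_0)$. Thus, for every $c=c(y)$ in the convex hull of the $u_a$,
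$$I(X_j;z_j\mid y,\mathcal E)\lesssim\mathbb E\big[\|\nu u-c\|^2\mid\mathcal E\big]+\xi.\tag8$$
Put $V_\sigma=\operatorname{Var}_{\rho_\sigma}u$. For a $\xi$-fine pair, the posterior and $\rho_\sigma$ are within constant factors of each other outside a set of mass at most $\xi$ under both. Hence
$$\mathbb EV_\sigma\lesssim\mathbb E\operatorname{Var}_{\nu_{y,\Gamma}}u+\xi\lesssim I(a_j;z_j\mid y,\sigma,\Gamma)+\xi\lesssim\mathbb E_\sigma J_j(P_\sigma)+\xi.\tag9$$

*Removing the rest of the graph.* As a function of $y$ alone, choose $\Gamma'$ such that the wild rows of $(y,\Gamma')$ have probability at most $\xi^2$ under both $\rho_0$ and the uniform law. Such a graph exists except with probability $O(\delta/\xi^2)$, because the true $\Gamma$ is a candidate. Let $F$ be $w_{y,\Gamma'}$ truncated to $[1/\Lambda,\Lambda]$, or $F=1$ if no such graph exists.

By Lemma D.1, these wild rows have $\rho_\sigma$-probability at most $\xi$, except with probability $e^{-q}\le\xi$. Let $\nu'(a)\propto F(a)\rho_\sigma(a)$. Since $f_j(y^+;\cdot)=f_j(y;\cdot)$, Lemma C.5(b) and (3) give
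$$\mathbb E\big[\|\nu u-\nu'u\|^2\mid\mathcal E\big]\lesssim p\,\mathbb EV_\sigma+\xi.\tag{10}$$
The exceptional events contribute $O(\xi)$ because $u$ is bounded.

*Removing $\sigma$.* In this paragraph, expectations are conditional on $y$ and $\mathcal E$. Let $\bar\rho=\mathbb E\rho_\sigma$ and $S=\{a:\bar\rho(a)\ge\rho_0(a)/2\}$. Lemma D.1 gives
$$\tfrac12\rho_0(S^c)\le\rho_0(S^c)-\bar\rho(S^c)\le\sqrt{11pq\,\rho_0(S^c)}.$$
So $\rho_0(S^c)\le44pq$. By the same lemma, $\rho_\sigma(S^c)=O(pq)$ except with probability $\xi$. Choose $c$ so that $\rho_0[F(u-c)\mathbf 1_S]=0$, and put
$$D_\sigma=\|\nu'u-c\|^2,\qquad N_\sigma=\rho_\sigma\|u-c\|^2.$$
Since $F$ is bounded above and below, $D_\sigma\lesssim\|\rho_\sigma[F(u-c)]\|^2$ and $N_\sigma\lesssim V_\sigma+D_\sigma$. Split $F(u-c)$ into its parts on $S$ and on $S^c$. Apply Lemma D.1 to each coordinate of the first part, and Cauchy–Schwarz to the second. Since $\rho_0\le2\bar\rho$ on $S$,
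$$\mathbb ED_\sigma\lesssim pq\,\rho_0\big[\|u-c\|^2\mathbf 1_S\big]+pq\,\mathbb EN_\sigma+\xi\lesssim pq\,\mathbb E(V_\sigma+D_\sigma)+\xi.$$
For small $c_0$, this gives $\mathbb ED_\sigma\lesssim pq\,\mathbb EV_\sigma+\xi$.

Averaging over $y$ and combining with (8)–(10) proves (7). ∎

*Proof of Theorem 3(a).* Let $L=(1+d^2/n)\log^3n$ and $q_t=3L^t\log n$. The hypothesis gives $pq_r=o(1)$ and $r\le\log n$. We construct decreasing events $\mathcal E_t$, each determined by $\sigma$ and the first $t$ rounds, such that $\sigma$ is $q_t$-flat given those rounds and $\mathcal E_t$. Let $\mathcal E_0$ be the whole space.

Condition on $\mathcal E_{t-1}$, and let $\psi$ be the posterior density of the true $\sigma$ after round $t$. Lemma F.1 gives $\mathbb E\log\psi\lesssim(1+d^2/n)q_{t-1}$. The negative part of $\log\psi$ has mean at most $1$. By Markov's inequality, $\psi>e^{q_t}/2$ with probability $O(\log^{-3}n)$, and trimming defines $\mathcal E_t$.

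Thus $\Pr(\mathcal E_r)=1-o(1)$, and Lemma D.2 applies. ∎

### F.2 Upper bound

Fix disjoint groups $V_0,\dots,V_r$, each of size $m=\lfloor n/\log n\rfloor$. Give the vertices of $V_0$ public random signs $x_k$. In round $t$, each user $i\in V_t$ sends
$$x_i=\frac1{\log n}\,\mathrm{clip}\Big(\frac1{\sqrt n\log^3n}\sum_{k\in V_{t-1}}(a_{ik}-p)x_k\Big)+g,$$
truncated to $[-\log n,\log n]$. At the end, each user outside the groups privately takes the sign of $\sum_{k\in V_r}(a_{ik}-p)x_k$.

Each round has Euclidean sensitivity at most $3/\log n$. By the result quoted in B.1, the protocol is $(\epsilon,n^{-c})$-LNDP for large $n$.

Let $S_t=\sum_{i\in V_t}\sigma_ix_i$. Each stage reads fresh pairs. By anti-concentration for $S_0$ and by Bernstein's and Chebyshev's inequalities, the following hold with probability $1-o(1)$:

- $|S_0|\ge\sqrt m/\log n$, and the outer truncation never occurs.
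- Each sum over a group $V_t$ computed by a user $i$ is within $\sqrt d\log^2n$ of its mean $\beta p\sigma_iS_t$.
- In each round, the scaled edge fluctuations and the Gaussians, summed with the signs $\sigma_i$, contribute at most $\sqrt m\log n$ in absolute value. So do the Gaussians alone.

The argument of $\mathrm{clip}$ is therefore within $1/\log n$ of its mean, whose absolute value is the same for all users in the group. If that value is at most $1/2$, no clipping occurs. Otherwise, every clipped value has the sign of $\sigma_iS_{t-1}$ and magnitude at least $1/4$. With $\kappa=\beta pm/(\sqrt n\log^4n)$, we obtain
$$|S_t|\ge\min\Big\{\kappa|S_{t-1}|,\frac m{4\log n}\Big\}-\sqrt m\log n .$$
Since $\kappa$ grows polynomially in $n$, induction gives
$$|S_r|\ge\min\Big\{(\kappa/2)^r\frac{\sqrt m}{\log n},\frac m{8\log n}\Big\}.$$
For $d\ge n^{(r+1)/(2r+1)}\log^7n$, this implies $\beta p|S_r|>\sqrt d\log^2n$. Every user outside the groups thus obtains $\sigma_i\,\mathrm{sign}(S_r)$. The groups contain $o(n)$ users. ∎

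## Appendix G. Proof of Theorem 4

**One round.** Given the public coins and $A$, the messages $z_j$ are independent. Hence
$$I(\sigma;Y)\le I(A;Y)\le\sum_jI(a_j;z_j\mid\text{public coins}).$$
By (5), each row has the same marginal law in the SBM as under $Q$. The sum is therefore at most $\sum_jJ_j(Q)=O(d)$.

**Pure privacy.** Here we use the original protocol, without smoothing. Fix a transcript $y$ that has positive probability on some graph, and hence on every graph. Put
$$\Phi(A)=\log P_A(y),\qquad\nabla_e(A)=\Phi(A+e)-\Phi(A-e).$$
By (1), $\nabla_{jk}=\theta_{jk}+\theta_{kj}$, where $\theta_{jk}$ is the change in $\log f_j$ when $a_{jk}$ goes from $0$ to $1$.

Fix $k$, and write graphs as $(\Gamma,a)$ with $a$ the row of $k$. The function $a\mapsto\Phi(\Gamma,a)-\Phi(\Gamma',a)$ is affine, with coefficients $\theta_{jk}(\Gamma)-\theta_{jk}(\Gamma')$. By privacy, its values lie in an interval of length $2\epsilon$. So its coefficients have $\ell_1$ norm at most $2\epsilon$. Summing over $k$,
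$$\|\nabla(A)-\nabla(A')\|_1\le2\epsilon n\qquad\text{for all }A,A'.$$

At every point of the cube, the gradient of the multilinear extension of $\Phi$ is an average of vectors $\nabla(A')$. Integrate it along the segment from the graph $\{e:\nabla_e(A)<0\}$ to the graph $\{e:\nabla_e(A)>0\}$. This shows that $\Phi$ increases by at least $\|\nabla(A)\|_1-2\epsilon n$. Any two graphs are at most $n$ rewirings apart, so the increase is at most $\epsilon n$. Hence $\|\nabla(A)\|_1\le3\epsilon n$ for every $A$.

Let $Z(t)$ be the probability of $y$ when all edge probabilities of $P_\sigma$ are multiplied by $t\in[0,1]$. Since $|e^{\Phi(A+e)}-e^{\Phi(A-e)}|\le e^\epsilon|\nabla_e(A)|e^{\Phi(A)}$,
$$|Z'(t)|\le2p\,e^\epsilon\cdot3\epsilon n\cdot Z(t).$$
Thus $P_\sigma(y)\le\exp(6\epsilon e^\epsilon d)\,P_\varnothing(y)$ for all $\sigma$ and $y$, where $\varnothing$ is the empty graph. It follows that $I(\sigma;Y)\le6\epsilon e^\epsilon d$.

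**Labels.** In both cases, $d=o(n)$ gives $I(\sigma;Y)=o(n)$. By Markov's inequality and trimming, $\sigma$ is $o(n)$-flat given $Y$ and an event of probability $1-o(1)$. Hoeffding's inequality then gives $\mathbb E|\sum_i\sigma_i\ell_i|=o(n)$ for all labels computed from $Y$. ∎
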